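\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PiTwo}{\Pi_2^{\mathrm{P}}}
\newcommand{\NAE}{\mathrm{NAE}}

\title{\bf On the Approximate Convexity of Independent Set Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the independent set game on a graph without isolated vertices, a coalition of edges earns the maximum number of pairwise non-adjacent vertices all of whose edges it contains. Xiao, Wang and Fang characterized the convex instances. We ask how far the other instances are from being convex, and study the \emph{convexity ratio}, the least factor within which the game can be approximated by a convex game. We determine an optimal convex approximation explicitly and obtain a formula for the ratio, which is a variant of the Hall ratio of the graph. For a fixed rational $\lambda\geq 1$, deciding whether the convexity ratio is at most $\lambda$ is polynomial for $\lambda<2$, equivalent to the known coNP-complete problem of total balancedness for $\lambda=2$, and $\PiTwo$-complete for $\lambda>2$. To prove this, we show that deciding whether a graph has Hall ratio at most $\lambda$ is $\PiTwo$-complete for every rational $\lambda>2$, and that the hardness persists with a small constant gap. For relaxed independent set games, we characterize the instances of ratio at most $2$ and show that the problem is polynomial for $\lambda\leq 2$ and $\PiTwo$-complete for every rational $\lambda>2$.
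\end{abstract}

\section{Introduction}

A cooperative game records what each group of players can earn on its own, and the basic task is to share the joint profit so that cooperation is stable. This task is best understood for the convex games of Shapley \cite{Shap71}. Their cores are non-empty, and they admit population monotonic allocation schemes, under which nobody loses when a coalition grows \cite{Spru90}. These benefits survive approximation. If a game $\gamma$ satisfies $\gamma\leq c\leq\lambda\gamma$ for a convex game $c$, then a population monotonic scheme for $c$ pays every coalition at least its value and at most $\lambda$ times its value. We call the least such $\lambda$ the \emph{convexity ratio} of the game. Approximation of set functions in this multiplicative sense is familiar from the study of submodular functions \cite{DDSS13,GHIM09}.

For games on graphs, the literature has concentrated on exact convexity or concavity. Okamoto \cite{Okam03} treated vertex cover games and coloring games, Koh and Sanit\`a \cite{KohSani20} treated spanning tree games, and Kumabe and Maehara \cite{KumaMaeh20a,KumaMaeh20b} treated $b$-matching games and hypergraph matching games. For the independent set games of Deng, Ibaraki and Nagamochi \cite{DengIbar99}, the exact questions are settled. Xiao, Wang and Fang \cite{XWF21} proved that such a game is convex exactly when each non-pendant edge meets a pendant edge. They also introduced relaxed independent set games, which are convex exactly on disjoint unions of stars. Wang, Xiao, Du and Xu \cite{WXDX22} characterized population monotonicity. Escalante, Leoni and Nasini \cite{ELN12} showed that the totally balanced instances correspond to the so-called edge-perfect graphs, and Dobson, Leoni and Nasini \cite{DLN13} characterized these graphs and proved that recognizing them is coNP-complete.

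The convex instances are scarce, since none of them has minimum degree two or more. In this paper we determine the convexity ratio of every independent set game. Among the convex games that dominate the given game and vanish wherever it does, there turns out to be a pointwise least one. It yields a formula for the convexity ratio as a constrained form of the \emph{Hall ratio} $\max_U |U|/\alpha(G[U])$. The formula places the known results on one scale. The ratio is $1$ for the graphs of Xiao et al., and it never lies strictly between $1$ and $2$. If no component is a triangle, it is at most $2$ exactly for the totally balanced games. Every rational value above $2$ occurs as well.

Beyond the value $2$, recognition becomes harder than for any of the exact properties above, unless the polynomial hierarchy collapses. For every rational $\lambda>2$, we prove that it is $\PiTwo$-complete to decide whether the convexity ratio is at most $\lambda$. The main step is the same statement for the Hall ratio itself. This parameter has been studied intensively as a lower bound on the fractional chromatic number \cite{BLMN22,DHY26,DOW20,Stei25}, but to our knowledge its complexity had not been classified. Finally, we obtain a complete classification for relaxed independent set games. There the threshold is again $2$, but the case $\lambda=2$ is polynomial.

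Section \ref{sec:pre} fixes terminology. Section \ref{sec:ratio} determines the convexity ratio of independent set games, and Section \ref{sec:complexity} classifies its complexity. Section \ref{sec:relaxed} deals with the relaxed games. Section \ref{sec:end} lists some remaining questions.

\section{Preliminaries}
\label{sec:pre}

\subsection{Graphs}

Graphs are finite and simple unless stated otherwise. Let $G=(V,E)$ be a graph. We write $\delta(v)$ for the set of edges at a vertex $v$, and $\delta(U)=\bigcup_{v\in U}\delta(v)$ for $U\subseteq V$. The set of neighbors of $U$ is $N_G(U)$. The subgraph induced by $U$ is $G[U]$, and the subgraph formed by $F\subseteq E$ and the ends of its edges is $G[F]$. Following \cite{XWF21}, we put $V\langle F\rangle=\{v\in V:\delta(v)\subseteq F\}$. A vertex of degree one is \emph{pendant}, and so is its edge. The \emph{$2$-core} of $G$ is its largest subgraph of minimum degree at least two. The independence number and the matching number are denoted by $\alpha(G)$ and $\nu(G)$. By K\"onig's theorem, $\alpha(G)=|V|-\nu(G)$ if $G$ is bipartite. The \emph{Hall ratio} of $G$ is
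\[
\rho(G)=\max_{\emptyset\neq U\subseteq V}\frac{|U|}{\alpha(G[U])}.
\]

For integers $p>2q>0$, the \emph{circular clique} $K_{p/q}$ has vertex set $\Z_p$, with $i$ and $j$ adjacent if $j-i\in\{q,\ldots,p-q\}$. The sets $A_i=\{i,\ldots,i+q-1\}\subseteq\Z_p$ are called \emph{arcs}. Arcs are independent sets, and $A_i\cap A_j=\emptyset$ if and only if $i$ and $j$ are adjacent. The following fact is standard (compare \cite{Kato72}).

\begin{lemma}
\label{lem:arc}
An independent set of $K_{p/q}$ has at most $q$ vertices, with equality only if it is an arc.
\end{lemma}

\begin{proof}
Let $I$ be independent. By rotation assume that $0\in I$, so that $I\subseteq\{-(q-1),\ldots,q-1\}$. For $1\leq i\leq q-1$, the vertices $i$ and $i-q$ are adjacent. Hence $|I|\leq q$, and in the case of equality $I$ contains exactly one vertex of each such pair. In that case, if $i\in I$ and $2\leq i\leq q-1$, then $i-1-q\notin I$ because $q+1\leq p-q$, and so $i-1\in I$. Thus $I\cap\{0,\ldots,q-1\}=\{0,\ldots,j\}$ for some $j$, and $I=A_{j+1-q}$.
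\end{proof}

Each vertex lies in $q$ of the $p$ arcs, so some arc contains at least a $q/p$ fraction of any given vertex set. Together with Lemma \ref{lem:arc}, this gives $\rho(K_{p/q})=p/q$.

\subsection{Cooperative games}

A \emph{game} $\Gamma=(N,\gamma)$ consists of a finite set $N$ and a function $\gamma:2^N\to\mathbb{R}$ with $\gamma(\emptyset)=0$. It is \emph{convex} if
\[
\gamma(S\cup T)+\gamma(S\cap T)\geq\gamma(S)+\gamma(T)\qquad\text{for all }S,T\subseteq N.
\]
Its \emph{core} consists of the vectors $x\in\mathbb{R}^N$ with $x(N)=\gamma(N)$ and $x(S)\geq\gamma(S)$ for all $S\subseteq N$, where $x(S)=\sum_{i\in S}x_i$. The game is \emph{totally balanced} if its restriction to every non-empty coalition has a non-empty core.

Suppose that $\gamma$ is non-negative and not identically zero. The \emph{convexity ratio} of $\Gamma$ is
\[
\kappa(\Gamma)=\inf\{\lambda\geq 1:\ \gamma\leq c\leq\lambda\gamma\text{ for some convex game }(N,c)\}.
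\]
Call a convex game $c$ \emph{admissible} if $c\geq\gamma$ and $c(S)=0$ whenever $\gamma(S)=0$. Every game $c$ in the definition of $\kappa(\Gamma)$ is admissible. An admissible game is superadditive and non-negative, and hence monotone. If there is a pointwise least admissible game $\gamma^\sharp$, we call it the \emph{convex envelope} of $\Gamma$. In that case
\begin{equation}
\label{eq:env}
\kappa(\Gamma)=\max\{\gamma^\sharp(S)/\gamma(S):\ \gamma(S)>0\}.
\end{equation}
A convex envelope need not exist. For the symmetric three-player game with values $(1,10,10)$ on coalitions of sizes $1,2,3$, both $(1,10,19)$ and $(5,10,15)$ are admissible, but no admissible game lies below both.

\section{Convexity ratio of independent set games}
\label{sec:ratio}

Let $G=(V,E)$ be a graph without isolated vertices. The \emph{independent set game} on $G$ is $\Gamma_G=(E,\gamma)$, where $\gamma(F)=\alpha(G[V\langle F\rangle])$. Let $P$ be the set of pendant edges, and let $V^\circ$ be the set of vertices that lie on no pendant edge. A set $U$ is \emph{closed} if $U\subseteq V^\circ$ and $G-U$ has no isolated vertex. Here $G-U$ is allowed to be empty. For $F\subseteq E$, put
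\[
U_F=V\langle F\rangle\cap V^\circ=V\langle F\setminus P\rangle.
\]
We begin with two lemmas on closed sets.

\begin{lemma}
\label{lem:closed}
For every $F\subseteq E$, the set $U_F$ is closed and $\gamma(F)=|F\cap P|+\alpha(G[U_F])$. Conversely, if $U$ is closed and $F=\delta(U)$, then $F\cap P=\emptyset$ and $U_F=U$.
\end{lemma}

\begin{proof}
A vertex outside $U_F$ lies on an edge outside $F\setminus P$, whose other end is also outside $U_F$. So $U_F$ is closed. Every vertex of $V\langle F\rangle\setminus U_F$ lies on an edge of $F\cap P$, which gives $\gamma(F)\leq|F\cap P|+\alpha(G[U_F])$. Equality is attained by adding one pendant end of each edge of $F\cap P$ to a maximum independent set of $G[U_F]$. If $U$ is closed, then $\delta(U)$ contains no pendant edge, and every vertex outside $U$ lies on an edge outside $\delta(U)$. This proves the converse.
\end{proof}

The next observation underlies the case analysis in the main theorem of \cite{XWF21}.

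\begin{lemma}
\label{lem:edge}
Let $K$ be a component of $G$ that is not a triangle. If $K$ has an edge with both ends in $V^\circ$, then $K$ has an edge whose two ends form a closed set.
\end{lemma}

\begin{proof}
Let $uv$ be an edge of $K$ with $u,v\in V^\circ$. Neither end has a pendant neighbor. So if $\{u,v\}$ is not closed, some vertex $w$ has neighborhood $\{u,v\}$, and then $w\in V^\circ$. If $\{u,w\}$ is not closed either, some vertex has neighborhood $\{u,w\}$, and this vertex can only be $v$. Similarly, if $\{v,w\}$ is not closed, then $u$ has neighborhood $\{v,w\}$. If all three pairs fail, then $K$ is a triangle.
\end{proof}

We can now identify the best convex approximation. For $F\subseteq E$, let $t(F)$ be the number of triangle components of $G$ whose three edges all belong to $F$.

\begin{theorem}
\label{thm:envelope}
For every graph $G$ without isolated vertices, the game $\Gamma_G$ has a convex envelope, given by
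\begin{equation}
\label{eq:sharp}
\gamma^\sharp(F)=|F\cap P|+|U_F|-t(F).
\end{equation}
\end{theorem}

\begin{proof}
Define $\gamma^\sharp$ by \eqref{eq:sharp}. It is a sum of contributions from the components of $G$. A triangle contributes $0,0,1,2$ when $F$ contains $0,1,2,3$ of its edges, and this is a convex game. Any other component contributes the indicator functions of the events $e\in F$ for its pendant edges $e$, and of the events $\delta(v)\subseteq F$ for its vertices $v\in V^\circ$. Each of these is convex, so $\gamma^\sharp$ is convex. By Lemma \ref{lem:closed}, it dominates $\gamma$ and vanishes wherever $\gamma$ does. Thus $\gamma^\sharp$ is admissible.

Let $c$ be any admissible game. A pendant edge has value $1$ in $\Gamma_G$, so superadditivity and monotonicity give
\[
c(F)\geq|F\cap P|+\sum_K c\big(\delta(U_F\cap V(K))\big),
\]
where $K$ ranges over the components of $G$. Fix a component $K$ and a set $U\subseteq V^\circ\cap V(K)$. It suffices to prove that $c(\delta(U))\geq|U|$, except that only $c(\delta(U))\geq 2$ is required when $K$ is a triangle and $U=V(K)$.

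\emph{Case 1: $U\neq V(K)$.} We use induction on $|U|$, the empty set being trivial. Since $K$ is connected, some $v\in U$ has a neighbor outside $U$. Let $D=\delta(v)\cap\delta(U\setminus\{v\})$. Then $D\neq\delta(v)$. Every other end of an edge of $D$ meets only one edge of $D$ and has degree at least two. Hence $V\langle D\rangle=\emptyset$ and $c(D)=0$. Since $c(\delta(v))\geq\gamma(\delta(v))\geq 1$, convexity yields
\[
c(\delta(U))\geq c(\delta(U\setminus\{v\}))+c(\delta(v))\geq|U|.
\]

\emph{Case 2: $U=V(K)$ and $K$ is not a triangle.} By Lemma \ref{lem:edge}, there is an edge $uv$ of $K$ such that $\{u,v\}$ is closed. Put $S=\delta(\{u,v\})$ and $T=\delta(U\setminus\{u,v\})=E(K)\setminus\{uv\}$. We have $V\langle S\rangle=\{u,v\}$ and $S\cap T=S\setminus\{uv\}$, so $\gamma(S\cap T)=0$ and $c(S\cap T)=0$. By convexity and Case 1,
\[
c(\delta(U))\geq c(S)+c(T)\geq 2+(|U|-2).
\]

\emph{Case 3: $U=V(K)$ and $K$ is a triangle.} For an edge $uv$ of $K$ we have $c(\{uv\})=0$. Hence $c(\delta(U))\geq c(\delta(u))+c(\delta(v))\geq 2$.
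\end{proof}

Both $\gamma$ and $\gamma^\sharp$ are sums over components. By \eqref{eq:env}, $\kappa(\Gamma_G)$ is therefore the largest of the convexity ratios of the components of $G$. A triangle has ratio $2$. All other components are covered by the following formula.

\begin{corollary}
\label{cor:formula}
If $G$ has no isolated vertex and no triangle component, then
\[
\kappa(\Gamma_G)=\max\left\{\frac{|U|}{\alpha(G[U])}:\ U\text{ is non-empty and closed}\right\},
\]
where the maximum is read as $1$ if there is no such set.
\end{corollary}

\begin{proof}
If $\gamma(F)>0$, then Lemma \ref{lem:closed} and Theorem \ref{thm:envelope} give
\[
\frac{\gamma^\sharp(F)}{\gamma(F)}=\frac{|F\cap P|+|U_F|}{|F\cap P|+\alpha(G[U_F])}.
\]
This equals $1$ if $U_F=\emptyset$ and is at most $|U_F|/\alpha(G[U_F])$ otherwise. For a non-empty closed set $U$, the coalition $F=\delta(U)$ attains $|U|/\alpha(G[U])$.
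\end{proof}

For a graph $H$ without isolated vertices, let $H^+$ be obtained by adding a vertex adjacent to all of $V(H)$ and attaching a new pendant vertex to it. In $H^+$ we have $V^\circ=V(H)$, and every subset of $V(H)$ is closed. Consequently
\begin{equation}
\label{eq:cone}
\kappa(\Gamma_{H^+})=\rho(H).
\end{equation}

The condition of Xiao et al.\ \cite{XWF21} says precisely that $V^\circ$ is independent. Their theorem thus extends to a gap theorem.

\begin{corollary}
\label{cor:gap}
Let $G$ have no isolated vertex. Then $\kappa(\Gamma_G)=1$ if $V^\circ$ is independent, and $\kappa(\Gamma_G)\geq 2$ otherwise. The convexity ratios of independent set games are exactly $1$ and the rational numbers that are at least $2$.
\end{corollary}

\begin{proof}
If $V^\circ$ is independent, then Corollary \ref{cor:formula} gives the value $1$. Otherwise, by Lemma \ref{lem:edge}, $G$ has a triangle component or a closed pair of adjacent vertices, and either gives a ratio of at least $2$. The ratio is rational by \eqref{eq:env} and \eqref{eq:sharp}. The values $1$ and $2$ are attained by $K_2$ and $K_3$, and $p/q>2$ is attained by $K_{p/q}^+$.
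\end{proof}

The value $2$ also has a game-theoretic meaning. The proof below uses a standard decomposition in the style of Nemhauser and Trotter \cite{NemhTrot75}.

\begin{corollary}
\label{cor:TB}
Let $G$ have no isolated vertex and no triangle component. Then $\kappa(\Gamma_G)\leq 2$ if and only if $\Gamma_G$ is totally balanced.
\end{corollary}

\begin{proof}
Suppose that $\Gamma_G$ is totally balanced. Let $U$ be non-empty and closed, and let $x$ lie in the core of the restriction to $\delta(U)$. Then $x\geq 0$, and
\[
|U|\leq\sum_{v\in U}x(\delta(v))\leq 2x(\delta(U))=2\alpha(G[U]).
\]
Hence $\kappa(\Gamma_G)\leq 2$ by Corollary \ref{cor:formula}.

Conversely, suppose that $\kappa(\Gamma_G)\leq 2$. Let $F\subseteq E$ and $H=G[U_F]$. Choose an independent set $I$ of $H$ that maximizes $|I|-|N_H(I)|$ and, subject to this, is as large as possible. Let $R=U_F\setminus(I\cup N_H(I))$. Each vertex of $I\cup N_H(I)$ has a neighbor in $G$ outside $R$, and $U_F$ is closed, so $R$ is closed. If $R\neq\emptyset$, then $G[R]$ has an independent set $J$ with $|J|\geq|R|/2$, and $I\cup J$ contradicts the choice of $I$. Thus $U_F=I\cup N_H(I)$.

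If some $S\subseteq N_H(I)$ had fewer than $|S|$ neighbors in $I$, deleting these neighbors from $I$ would increase $|I|-|N_H(I)|$. By Hall's theorem, $N_H(I)$ can therefore be matched into $I$. Let $C\subseteq F$ consist of such a matching, one edge at each unmatched vertex of $I$, and all edges of $F\cap P$. Then $C$ covers $V\langle F\rangle$ and $|C|\leq|I|+|F\cap P|\leq\gamma(F)$. For $S\subseteq F$, the vertices of an independent subset of $V\langle S\rangle$ are covered by distinct edges of $C\cap S$, so $|C\cap S|\geq\gamma(S)$. Hence the incidence vector of $C$ lies in the core of the restriction to $F$.
\end{proof}

\section{Complexity of the convexity ratio}
\label{sec:complexity}

In view of \eqref{eq:cone}, we first study the Hall ratio. Throughout this section $\lambda=p/q$ is fixed, with integers $p>2q>0$, except in the final theorem. We reduce from the following problem.

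\begin{theorem}[Haviv, Regev and Ta-Shma \cite{HRT07}]
\label{thm:HRT}
There are constants $B\geq 1$ and $0<\varepsilon<1$ with the following property. Given a 3-CNF formula $\varphi$ with universal and existential variables, each occurring at most $B$ times, it is $\PiTwo$-hard to distinguish between these cases.
\begin{itemize}
\item[] \textsc{Yes}: every assignment of the universal variables extends to a satisfying assignment.
\item[] \textsc{No}: for some assignment of the universal variables, every extension violates at least an $\varepsilon$ fraction of the clauses.
\end{itemize}
\end{theorem}

Let $\varphi$ be such a formula with $m$ clauses. We assume that every variable occurs and, repeating literals if necessary, that every clause has three literals. We translate $\varphi$ into a system of constraints over $\Z_p$ and then into a graph. Encoding colorings by independent sets in copies of a vertex-transitive graph is a classical idea (compare \cite{AlbeColl85}). The additional ingredient is a \emph{selector}, through which a vertex subset assigns a value to a universal variable. A subset that tries to impose both values gains nothing by doing so.

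\paragraph{The system.}
An assignment $f$ gives each unknown a value in $\Z_p$. A \emph{constraint} $(x,y,s)$, with distinct unknowns $x,y$ and $s\in\Z_p$, requires
\[
f(y)-f(x)\in\{s,s+1\}.
\]
A chain of $k\geq 1$ constraints through $k-1$ new unknowns expresses $f(y)-f(x)\in\{s,\ldots,s+k\}$. Taking $s=1$ and $k=p-2$ expresses $f(x)\neq f(y)$. Fix an unknown $o$, the \emph{root}. We can also require an unknown $x$ to be \emph{Boolean}, meaning $f(x)-f(o)\in\{0,1\}$, or \emph{ternary}, meaning $f(x)-f(o)\in\{0,1,2\}$. The truth value of a Boolean unknown $x$ is $f(x)-f(o)$, and the root counts as false.

For Boolean unknowns $x_1,x_2,x_3$, the gadget $\NAE(x_1,x_2,x_3)$ consists of new ternary unknowns $y_1,y_2,y_3$, which are required to take distinct values and to satisfy $f(y_j)\neq f(x_j)$ for each $j$. It can be satisfied exactly when the truth values of $x_1,x_2,x_3$ are not all equal.

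For each variable $u$ of $\varphi$, create Boolean unknowns $u,\bar u$ with $f(u)\neq f(\bar u)$. For each clause $\ell_1\vee\ell_2\vee\ell_3$, create Boolean unknowns $w,\bar w$ with $f(w)\neq f(\bar w)$, and add $\NAE(\ell_1,\ell_2,w)$ and $\NAE(\bar w,\ell_3,o)$. These two gadgets can be satisfied together exactly when some $\ell_j$ is true. Each constraint and each unknown other than $o$ \emph{belongs} to the variable or clause for which it was created. The number belonging to any one variable or clause is bounded in terms of $p$.

Finally, take $p$ copies $\Sigma_i$ $(i\in\Z_p)$ of this system that share the root and are otherwise disjoint.

\paragraph{The graph.}
The graph $H_\varphi$ is built in four steps.
\begin{enumerate}
\item For each unknown $x$, take a copy of $K_{p/q}$ on $\{x\}\times\Z_p$, the \emph{block} of $x$.
\item For each constraint $(x,y,s)$, join $(x,j)$ to $(y,j+d)$ for all $j\in\Z_p$ and all $d\in\{s+q+1,\ldots,s+p-q\}$.
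\item For each $i\in\Z_p$ and each universal variable $u$, add a \emph{selector}. It has new vertices $z_1,\ldots,z_{p-1}$, joined as in $K_{p/q}-0$, and two new vertices $a_u,a_{\bar u}$, its \emph{switches}. Join each of $a_u$, $a_{\bar u}$ and $(o,i)$ to $z_q,\ldots,z_{p-q}$. For $\ell\in\{u,\bar u\}$, join $a_\ell$ to $(\ell,i+q)$, where $\ell$ is taken in the copy $\Sigma_i$.
\item Replace each vertex of the root block by $m$ pairwise non-adjacent twins.
\end{enumerate}
Either switch, in the role of the vertex $0$, forms a copy of $K_{p/q}$ with $z_1,\ldots,z_{p-1}$. The graph $H_\varphi$ has no isolated vertex and is constructible in polynomial time. It has at most $Cm$ vertices, for a constant $C>\lambda$ depending only on $p$.

\begin{lemma}
\label{lem:yes}
In the \textsc{Yes} case, $\rho(H_\varphi)\leq\lambda$.
\end{lemma}

\begin{proof}
Fix $U\subseteq V(H_\varphi)$. We give each $v\in U$ a set $L(v)\subseteq\Z_p$ so that adjacent vertices receive disjoint sets and $\sum_{v\in U}|L(v)|\geq q|U|$. Some residue then lies in at least $q|U|/p$ of these sets, and the corresponding vertices are independent.

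In each copy $\Sigma_i$, assign the universal variables as follows. If $U$ contains exactly one switch $a_\ell$ of the selector of $u$, make $\ell$ false. Otherwise assign $u$ arbitrarily. Extend this to a satisfying assignment of $\varphi$, separately for each $i$, and then to a solution $f$ of the whole system with $f(o)=0$.

Put $L(x,j)=A_{j-f(x)}$, giving all twins the same set. Adjacent vertices in a block receive disjoint sets. Along an edge from Step 2, the indices of the two arcs differ by $d-s$ or $d-s-1$. Both numbers lie in $\{q,\ldots,p-q\}$, so these arcs are disjoint too.

Consider a selector of $\Sigma_i$, with false literal $\ell$ and true literal $\bar\ell$. To simplify notation, we describe all sets after subtracting $i$ from their elements. The outside neighbors of the selector then have the sets
\[
L(o,i)=A_0,\qquad L(\ell,i+q)=A_q,\qquad L(\bar\ell,i+q)=A_{q-1}.
\]
Put $L(z_j)=A_j$ and $L(a_\ell)=A_0$. If $a_{\bar\ell}\notin U$, this is a valid choice in which every set has size $q$.

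If $a_{\bar\ell}\in U$, then also $a_\ell\in U$, by our choice of the assignment. In this case use instead
\[
L(a_{\bar\ell})=A_{-1},\qquad L(a_\ell)=A_0\cup\{-1\},\qquad L(z_{p-q})=A_{p-q}\setminus\{-1\},
\]
and keep the other sets. The sets of the two switches lie in $\{-1,\ldots,q-1\}$. The sets of $z_q,\ldots,z_{p-q}$ lie in $\{q,\ldots,p-2\}$, and so does $A_q$, because $p\geq 2q+1$. Also $A_{-1}\cap A_{q-1}=\emptyset$. Thus adjacent vertices still have disjoint sets. The vertex $a_\ell\in U$ has a set of size $q+1$, the vertex $z_{p-q}$ has one of size $q-1$, and all other sets have size $q$. So the average size over the vertices of the selector that lie in $U$ is at least $q$.
\end{proof}

\begin{lemma}
\label{lem:no}
In the \textsc{No} case, $\rho(H_\varphi)\geq\lambda'$, where $1/\lambda'=1/\lambda-\varepsilon/(BC)$.
\end{lemma}

\begin{proof}
Let $\tau$ be an assignment of the universal variables witnessing the \textsc{No} case. Obtain $U$ from $V(H_\varphi)$ by deleting, in each selector, the switch whose literal is true under $\tau$. The rest of each selector is a copy of $K_{p/q}$, which we regard as one more block belonging to its variable. The blocks partition $U$.

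Let $I$ be a maximum independent set of $H_\varphi[U]$. It contains all or none of each class of twins. By Lemma \ref{lem:arc}, it contains at most a $1/\lambda$ fraction of each block. Call a block \emph{full} if equality holds. We claim that
\begin{equation}
\label{eq:loss}
|I|\leq|U|/\lambda-\varepsilon m/B.
\end{equation}
Since $|U|\leq Cm$, this proves the lemma. If the root block is not full, then $|I|\leq|U|/\lambda-m$. So assume that it is full.

For each unknown $x$ with a full block, Lemma \ref{lem:arc} shows that $I$ meets the block in an arc, which we write as $A_{f(x)}$. Consider a constraint $(x,y,s)$ for which both blocks are full, and put $\Delta=f(y)-f(x)$. For every $d$ in Step 2, the arcs $A_{f(x)+d}$ and $A_{f(y)}$ are disjoint, so $d-\Delta\in\{q,\ldots,p-q\}$. Thus $p-2q$ consecutive residues starting at $s+q+1-\Delta$ lie in this proper interval of $p-2q+1$ residues. It follows that $s+q+1-\Delta\in\{q,q+1\}$. Hence $f$ satisfies the constraint.

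From now on we work in the copy $\Sigma_i$ with $i=f(o)$. Note that $(o,i)\in I$. Call a variable or clause \emph{intact} if all blocks belonging to it in this copy are full. Then $f$ gives each intact variable a truth value.

Let $u$ be an intact universal variable, and let $\ell\in\{u,\bar u\}$ be false under $\tau$. Since $(o,i)\in I$, the set $I$ avoids $z_q,\ldots,z_{p-q}$. Its arc in the selector therefore lies in $\{-(q-1),\ldots,q-1\}$ and must contain $0$. Hence $a_\ell\in I$ and $(\ell,i+q)\notin I$. As $i+q\in A_{i+1}$, we obtain $f(\ell)\neq i+1$. So $\ell$ is false under $f$, and $f$ agrees with $\tau$ on $u$.

Extend $\tau$ by using $f$ on the intact existential variables and arbitrary values on the others. This extension satisfies every intact clause whose variables are intact. It violates at least $\varepsilon m$ clauses, and each block that is not full accounts for at most $B$ of them. Thus at least $\varepsilon m/B$ blocks are not full, which gives \eqref{eq:loss}.
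\end{proof}

The inequality $\rho(H)\leq\lambda$ says that for every vertex set there exists a sufficiently large independent subset, so deciding it lies in $\PiTwo$. Combining Theorem \ref{thm:HRT} with the two lemmas, we obtain the following.

\begin{theorem}
\label{thm:hall}
For every rational $\lambda>2$, it is $\PiTwo$-complete to decide whether a graph $H$ satisfies $\rho(H)\leq\lambda$. Moreover, for some constant $\lambda'>\lambda$, it is $\PiTwo$-hard to distinguish $\rho(H)\leq\lambda$ from $\rho(H)\geq\lambda'$, even for graphs without isolated vertices.
\end{theorem}

The classification for independent set games follows. For $\lambda=2$ we use the known result that deciding whether $\Gamma_G$ is totally balanced is coNP-complete \cite{DLN13,ELN12}.

\begin{theorem}
\label{thm:trichotomy}
Fix a rational $\lambda\geq 1$. Given a graph $G$ without isolated vertices, deciding whether $\kappa(\Gamma_G)\leq\lambda$ is
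\begin{enumerate}
\item[(i)] solvable in linear time if $\lambda<2$;
\item[(ii)] coNP-complete if $\lambda=2$;
\item[(iii)] $\PiTwo$-complete if $\lambda>2$.
\end{enumerate}
In case (iii), for some constant $\lambda'>\lambda$, it is $\PiTwo$-hard to distinguish $\kappa(\Gamma_G)\leq\lambda$ from $\kappa(\Gamma_G)\geq\lambda'$.
\end{theorem}

\begin{proof}
For (i), Corollary \ref{cor:gap} reduces the problem to testing whether $V^\circ$ is independent.

For (ii), Corollary \ref{cor:TB} shows that $\kappa(\Gamma_G)\leq 2$ exactly when deleting all triangle components leaves a totally balanced (possibly empty) game. In the other direction, a graph with a triangle component never gives a totally balanced game, so it can be replaced by $K_4$, which has convexity ratio $4$. On all other graphs the two properties coincide. Thus the two problems reduce to each other.

For (iii), hardness follows from Theorem \ref{thm:hall} and \eqref{eq:cone}. By Theorem \ref{thm:envelope}, $\kappa(\Gamma_G)\leq\lambda$ holds if and only if for every $F\subseteq E$ there is an independent set $I\subseteq V\langle F\rangle$ with $\gamma^\sharp(F)\leq\lambda|I|$. Since \eqref{eq:sharp} can be evaluated in polynomial time, the problem lies in $\PiTwo$.
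\end{proof}

\section{Convexity ratio of relaxed independent set games}
\label{sec:relaxed}

Again let $G=(V,E)$ have no isolated vertex. The \emph{relaxed independent set game} of \cite{XWF21} is $\hat\Gamma_G=(E,\hat\gamma)$, where $\hat\gamma(F)=\alpha(G[F])$. Its convex envelope is immediate. Every single edge has value $1$, so every admissible game $c$ satisfies $c(F)\geq|F|$, and $F\mapsto|F|$ is itself admissible. Hence
\begin{equation}
\label{eq:relaxed}
\kappa(\hat\Gamma_G)=\max_H\frac{|E(H)|}{\alpha(H)},
\end{equation}
where $H$ ranges over the non-empty subgraphs of $G$. The maximum is attained by a connected induced subgraph, so it suffices to describe the connected graphs of small ratio.

\begin{theorem}
\label{thm:relaxed2}
Let $G$ be a connected graph with at least one edge.
\begin{enumerate}
\item[(i)] If $G$ is a tree, then $\kappa(\hat\Gamma_G)=2-1/\nu(G)$.
\item[(ii)] If $G$ contains a cycle, then $\kappa(\hat\Gamma_G)\geq 2$. Equality holds if and only if $G$ is bipartite and either $G$ has exactly one cycle, or $G$ has a color class $Y$ such that every vertex of $Y$ in the $2$-core has degree two in $G$.
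\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $T$ be a subtree with at least one edge and no perfect matching. Some maximum matching of $T$ misses a leaf: take any maximum matching and switch it along a maximal alternating path starting at an uncovered vertex. Deleting that leaf preserves $\nu(T)$ and lowers both $|E(T)|$ and $\alpha(T)$ by one. Their ratio is at least $1$, so it does not decrease. Repeating this, we reach a tree with a perfect matching, whose ratio is $2-1/\nu(T)$. Hence no subtree has ratio above $2-1/\nu(G)$, and starting from $T=G$ we attain this value.

(ii) In \eqref{eq:relaxed}, an even cycle gives the ratio $2$ and an odd cycle gives more. So we may assume that $G$ is bipartite. Let $K$ be its $2$-core. It is connected, and each component of $G-V(K)$ is a tree joined to $K$ by a single edge.

We start with sufficiency. If $G$ has exactly one cycle, then every subgraph $H$ satisfies $|E(H)|\leq|V(H)|\leq 2\alpha(H)$. Now let $Y$ be as in the statement. Suppose that a subgraph $H$ has $a$ vertices in $Y\cap V(K)$ and $b$ vertices outside $K$. Then $H$ has at most $2a$ edges in $K$ and at most $b$ other edges. No vertex of $Y\cap V(K)$ has a neighbor outside $K$, so $\alpha(H)\geq a+b/2$. Hence $|E(H)|\leq 2\alpha(H)$.

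For necessity, suppose that $\kappa(\hat\Gamma_G)=2$ and that $G$ has more than one cycle. Then $G$ has a subgraph $H_0$ consisting of three internally disjoint paths with the same ends, or of two disjoint cycles joined by a path, or of two cycles with one common vertex. In each case $|E(H_0)|=|V(H_0)|+1$. If $H_0$ had two vertices of degree three in different color classes, its vertices could be partitioned into even cycles and a possibly empty path of even order. It would then have a perfect matching, giving $|E(H_0)|>2\alpha(H_0)$. We can therefore name the color classes $X$ and $Y$ so that every vertex of $Y$ in $H_0$ has degree two in $H_0$.

For a subgraph $H$, write $X_H=X\cap V(H)$ and $Y_H=Y\cap V(H)$. Call $H$ \emph{plain} if it is connected, has minimum degree at least two, has more edges than vertices, and every vertex of $Y_H$ has degree two in $H$. Since $H_0$ is plain, there is a maximal plain subgraph $H$. It has $2|Y_H|$ edges. We show that all vertices of $Y_H$ have degree two in $G$, and then that $H=K$.

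The graph $H$ is the subdivision of a multigraph $M$ with vertex set $X_H$ and edge set $Y_H$. This multigraph is connected, has minimum degree at least two, and has more edges than vertices. For $y\in Y_H$, every component of $M-y$ contains a cycle. This follows by counting edges if $y$ is not a bridge, and otherwise because each component has no isolated vertex and at most one vertex of degree one. Hence the vertices of $M-y$ can be assigned distinct incident edges. In other words, $H-y$ has a matching covering $X_H$, and so $\alpha(H-y)\leq|Y_H|-1$. If $y$ had a third edge in $G$, adding it to $H$ would give a graph with $2|Y_H|+1$ edges and independence number at most $|Y_H|$. This is impossible, so $y$ has degree two in $G$.

Suppose that $H\neq K$. Some edge of $K$ outside $H$ has an end in $H$, necessarily in $X_H$. Starting with this edge, walk in $K$ without backtracking until the walk first reaches a vertex of $H$ or a vertex visited earlier. Let $H'$ be the union of $H$ and the walk. If the last vertex lies in $X$, then $H'$ is plain, contrary to maximality. Otherwise the last vertex lies in $Y\setminus Y_H$ and has degree three in $H'$, so $|E(H')|=2|Y_{H'}|+1$. Match $X_H$ inside $H$, and match each new vertex of $X$ to its predecessor on the walk. This matching covers $X_{H'}$, so $\alpha(H')\leq|Y_{H'}|$, again a contradiction.
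\end{proof}

The case $\nu(G)=1$ of part (i) recovers the stars of \cite{XWF21}. Above the value $2$, we reduce from the Hall ratio. The reduction refines Poljak's subdivision argument \cite{Polj74} by spreading integer bonuses evenly along the subdivided edges.

Let $\lambda=p/q>2$ and let $H$ be a graph. Put $s_0=0$ and $s_i=\lceil\lambda i/2\rceil-1$ for $1\leq i\leq 2q$. Since $\lambda>2$, this sequence is strictly increasing. Moreover,
\begin{equation}
\label{eq:s}
s_{2q}=p-1\qquad\text{and}\qquad\lambda i/2-1\leq s_i\leq\lambda i/2\quad(0\leq i\leq 2q).
\end{equation}
Obtain $H'$ from $H$ by replacing each edge $uv$ with a path $u,w_1,\ldots,w_{2q},v$. Define non-negative integers $b(v)=1$ for $v\in V(H)$ and $b(w_i)=s_i-s_{i-1}-1$. For $W\subseteq V(H')$, let
\[
\beta(W)=|E(H'[W])|+\sum_{w\in W}b(w).
\]

\begin{lemma}
\label{lem:subdivide}
We have $\rho(H)\leq\lambda$ if and only if $\beta(W)\leq\lambda\,\alpha(H'[W])$ for all $W\subseteq V(H')$.
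\end{lemma}

\begin{proof}
Given $W$, put $U=W\cap V(H)$ and call the components of $H'[W\setminus U]$ \emph{segments}. A segment has the form $w_{i+1},\ldots,w_j$ and has order $n=j-i$. Its \emph{weight} is the sum of its values of $b$ plus the number of edges of $H'[W]$ that meet it. Thus $\beta(W)$ equals $|U|$ plus the total weight of the segments. A segment with $a$ neighbors in $U$ has weight
\[
s_j-s_i-1+a.
\]
By \eqref{eq:s}, this is at most $\lambda n/2$. For $a=0$ the bound is immediate. For $a=1$, either $i=0$ and the weight is $s_j\leq\lambda j/2$, or $j=2q$ and the weight is $p-1-s_i\leq p-\lambda i/2$. For $a=2$, we have $n=2q$ and the weight is exactly $p=\lambda q$.

Suppose that $\rho(H)\leq\lambda$. Let $k$ be the number of segments of odd order, and let $U'$ consist of the vertices of $U$ adjacent to none of them. Such segments have $a\leq 1$, so $|U\setminus U'|\leq k$. Choose $I\subseteq U'$ independent in $H$ with $\lambda|I|\geq|U'|$. No segment of odd order has a neighbor in $I$. A segment of even order has at most one, because $I$ is independent in $H$. So $I$ extends to an independent set of $H'[W]$ with $\lceil n/2\rceil$ vertices in each segment of order $n$. Summing over the segments,
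\[
\lambda\,\alpha(H'[W])\geq|U'|+\frac{\lambda k}{2}+\sum\frac{\lambda n}{2}\geq|U|+\sum\frac{\lambda n}{2}\geq\beta(W).
\]

Conversely, let $U\subseteq V(H)$ induce $e$ edges, and let $W$ consist of $U$ and the corresponding $e$ paths. Then $\beta(W)=|U|+\lambda qe$. An independent set of $H'[W]$ has at most $q$ inner vertices on each path, and at most $q-1$ if it contains both ends. Deleting one end of each path of the latter kind leaves an independent set of $H[U]$ among the vertices of $U$. Hence $\alpha(H'[W])\leq\alpha(H[U])+qe$, and $\beta(W)\leq\lambda\,\alpha(H'[W])$ implies $|U|\leq\lambda\,\alpha(H[U])$.
\end{proof}

\begin{theorem}
\label{thm:dichotomy}
Fix a rational $\lambda\geq 1$. Given a graph $G$ without isolated vertices, deciding whether $\kappa(\hat\Gamma_G)\leq\lambda$ is solvable in polynomial time if $\lambda\leq 2$ and is $\PiTwo$-complete if $\lambda>2$.
\end{theorem}

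\begin{proof}
For $\lambda\leq 2$, apply Theorem \ref{thm:relaxed2} to each component. Let $\lambda=p/q>2$. Membership in $\PiTwo$ follows from \eqref{eq:relaxed}. By Theorem \ref{thm:hall}, it suffices to construct, from a graph $H$, a graph $G$ such that $\kappa(\hat\Gamma_G)\leq\lambda$ exactly when $\rho(H)\leq\lambda$.

Take $H'$ and $b$ as above. Let $h$ be the largest value of $b$ and let $r=ph+1$. Both numbers are bounded in terms of $p$. The graph $G$ consists of $r$ disjoint copies of $H'$ and $h$ pairwise non-adjacent new vertices, the \emph{hubs}. Each copy of a vertex $w$ is joined to the first $b(w)$ hubs. This graph has no isolated vertex.

Suppose that $\rho(H)\leq\lambda$. Consider an induced subgraph of $G$ that meets the copies of $H'$ in $W_1,\ldots,W_r$. It has at most $\sum_j\beta(W_j)$ edges, and its independence number is at least $\sum_j\alpha(H'[W_j])$. Lemma \ref{lem:subdivide} gives $\kappa(\hat\Gamma_G)\leq\lambda$.

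Suppose that $\rho(H)>\lambda$. By Lemma \ref{lem:subdivide} and integrality, some $W$ satisfies $\beta(W)-\lambda\,\alpha(H'[W])\geq 1/q$. Let $J$ be the subgraph of $G$ induced by the hubs and the $r$ copies of $W$. Then
\[
|E(J)|-\lambda\,\alpha(J)\geq r\beta(W)-\lambda\big(r\,\alpha(H'[W])+h\big)\geq\frac{r-ph}{q}>0,
\]
so $\kappa(\hat\Gamma_G)>\lambda$.
\end{proof}

\section{Concluding remarks}
\label{sec:end}

For both kinds of independent set games, an optimal convex approximation can be written down and evaluated in linear time. Nevertheless, deciding whether its error factor is at most a fixed rational $\lambda>2$ is complete for the second level of the polynomial hierarchy.

The gap in Theorems \ref{thm:hall} and \ref{thm:trichotomy} is a small constant, and we do not know whether approximation within every constant factor is $\PiTwo$-hard. Upper bounds on the fractional chromatic number have short certificates, so such a result would presumably need graphs that separate this parameter widely from the Hall ratio, as in \cite{DHY26,DOW20}. It would also be interesting to determine the complexity of the convexity ratio on planar graphs, and to find out which other packing games of \cite{DengIbar99} have a convex envelope.

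\end{document}
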